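# Deterministic approximation of studentized and iterated bootstrap confidence intervals in time linear in the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accurate bootstrap confidence intervals are obtained by studentizing a statistic or by iterating the bootstrap, and both are usually computed by simulation. We give deterministic algorithms with error guarantees that hold on every data set. They apply to any fixed semialgebraic function of a fixed number of sample means, such as the studentized mean or a correlation coefficient. First, we show that an exact double bootstrap cannot be obtained in polynomial time from an oracle for the exact single bootstrap, unless the counting hierarchy collapses. Second, we prove that any $n$ observations contain $O(m)$ such that replacing all the others by one normal vector changes the bootstrap distribution of the statistic by $O(m^{-1/2}\log m+m/n)$. Third, we approximate the exact bootstrap distribution to additive error $\epsilon$ in $O(n+\epsilon^{-C})$ arithmetic operations, where the constants depend only on the form of the statistic. Finally, we approximate the iterated bootstrap of any fixed depth, with tolerance $\epsilon$ in each nested probability, in $O(n)+2^{\epsilon^{-C}}$ operations.

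*Index terms*— Bootstrap-$t$, double bootstrap, derandomization, counting hierarchy, Littlewood–Offord inequalities.

## 1 Introduction

Let $z_1,\dots,z_n\in\mathbb R^d$ be data, let $\mathbf z^*=(z_1^*,\dots,z_n^*)$ be drawn from them with replacement, and put $S=z_1^*+\dots+z_n^*$. For a statistic $g(S)$, the exact bootstrap distribution and its quantiles are

$$G(\alpha):=\mathbb P(g(S)\le\alpha),\qquad H(\beta):=\min\{\alpha:G(\alpha)\ge\beta\}.\tag{1}$$

Simulation estimates $G$ to within $\epsilon$ in $O(n/\epsilon^2)$ operations. Its answer varies between runs and may be wrong.

Bertsimas and Sturt [2020] asked when this randomness can be removed. For the sample mean, they proved that $G$ and $H$ are $\#P$-hard. For positive integer data they also gave a deterministic $(1+\epsilon)$-approximation of $H$ in $\tilde O(n^4\epsilon^{-1}\log\max_i z_i)$ bit operations. Their method covers statistics that are a single sum, and they left other statistics and resampling schemes open.

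The cases left open include two of the main ways to obtain accurate coverage. The first is studentization [Hall, 1988]. For scalar observations $x_i$, the bootstrap-$t$ takes $z_i=(x_i,x_i^2)$ and

$$g(S)=\frac{S_1-n\bar x}{\sqrt{S_2-S_1^2/n}},$$

with a fixed convention when the denominator vanishes. The event $g(S)\le\alpha$ has a curved boundary. Partial sums are no longer totally ordered, and rounding them is unsafe because much of the probability may lie close to that boundary.

The second is iteration [Beran, 1987, Hall and Martin, 1988]. Let $G_{\mathbf z^*}$ denote the exact bootstrap distribution of the mean of a scalar resample $\mathbf z^*$. The double bootstrap calibrates the percentile interval using

$$\Gamma(\beta):=\mathbb P\big(G_{\mathbf z^*}(\bar z)\le\beta\big).\tag{2}$$

Here even deciding whether one resample is counted requires a $\#P$ computation.

We treat both cases. A subset of $\mathbb R^d$ is *semialgebraic of complexity $D$* if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. A statistic has complexity $D$ if every set $\{g\le\alpha\}$ does. The coefficients are arbitrary and may depend on $n$ and on the data. For a fixed number of variables, this class includes:

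- studentized means, variances, ratios and correlations;
- Hotelling's statistic and the eigenvalues of a covariance matrix;
- least-squares coefficients, with or without robust standard errors.

Throughout, $d$ and $D$ are fixed and $0<\epsilon\le1/2$. The letter $C$ denotes constants that depend only on $d$, $D$ and, where relevant, the depth of iteration. They never depend on the data.

### 1.1 Literature review

**Deterministic counting.** Approximation schemes for counting knapsack solutions are due to Gopalan, Klivans and Meka [2010] and Štefankovič, Vempala and Vigoda [2012]; see Jin, Park and Saha [2026] for a recent improvement. The first of these also handles a fixed number of linear constraints. For a polynomial inequality of fixed degree on the Boolean cube, De and Servedio [2014] achieve additive error $\epsilon$ in time polynomial in $n$, but not in $1/\epsilon$.

For the bootstrap, Pitschel [2019] analyzes Fourier inversion for linear statistics. Hasegawa [2026] uses tensor compression of characteristic functions for smooth statistics of light-tailed data. Analytic substitutes for the double bootstrap, such as that of Lee and Young [1995], are justified asymptotically under conditions on the population.

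**Approximation of sums.** For heavy-tailed populations, the bootstrap mean is known to be described by Poisson weights on the extreme observations [Knight, 1989, Hall, 1990]. Separating a few large terms from a nearly normal remainder is also the idea of the critical index of a halfspace [Servedio, 2007]. Distribution-free approximations by infinitely divisible laws are known over polyhedra [Götze, Zaitsev and Zaporozhets, 2019]. We need a finite-sample statement for curved sets, with a number of retained observations that does not depend on $n$.

Fox, Kwan and Spink [2023] and Grebennikov and Kwan [2025] bound the probability that a random sum lies *on* a semialgebraic set. Our argument requires a bound for lying *near* its boundary, which we prove in Section 3.2.

**Geometric tools.** We use barycentric spanners [Awerbuch and Kleinberg, 2008] and the idea of repeatedly peeling off small representative sets [Agarwal, Har-Peled and Yu, 2008]. We also use deterministic $\epsilon$-approximations and the method of alternately merging and reducing them [Matoušek, 1995, Chazelle and Matoušek, 1996].

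### 1.2 Contributions and Structure

1. The exact single and double bootstrap of the mean together capture the second level of the counting hierarchy (Theorem 2.1).

2. On semialgebraic sets of fixed complexity, every bootstrap distribution is close to that of a normal vector plus $O(m)$ Poisson-weighted observations (Theorem 3.1). The error is $C(m^{-1/2}\log m+m/n)$, with no moment, smoothness or nondegeneracy condition. The dependence on $m$ in the first term is optimal up to the logarithm.

3. In $O(n+\epsilon^{-C})$ operations we compute one list of $O(\epsilon^{-2}\log(1/\epsilon))$ points that gives $G$ to within $\epsilon$ for all statistics of complexity $D$ at once (Theorem 4.1). When $n\ge\epsilon^{-C}$, this costs no more than a constant number of simulated resamples.

4. The iterated bootstrap of any fixed depth can be approximated deterministically in $O(n)+2^{\epsilon^{-C}}$ operations, with tolerance $\epsilon$ in each nested probability (Theorem 5.1).

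Our errors are additive in the probability level. The error of Bertsimas and Sturt is multiplicative in the value of the quantile, and neither guarantee implies the other. We have not optimized $C$, and we make no claim about practical running times.

Sections 2 to 5 prove these four results in order. Section 6 gives extensions, and Section 7 concludes.

## 2 Computational Complexity

In this section the data are integers and the statistic is the mean. The counting hierarchy consists of the classes $PP$, $PP^{PP}$, and so on. The following problem is hard for its second level [Wagner, 1986, Torán, 1991]. Given a circuit $\varphi(x,y)$ with $x,y\in\{0,1\}^r$ and an integer $0\le t_0\le2^r$, count the $x$ for which

$$f(x):=|\{y:\varphi(x,y)=1\}|>t_0 .$$

We first put this problem in a convenient form.

**Lemma 2.1.** *Consider a system of integer linear equations in $\xi\in\{0,1\}^N$, with $N\ge2r$. For $M\subseteq\{1,\dots,2r\}$, let $F(M)$ be the number of solutions satisfying*

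$$\sum_{i\in M}(1+2\xi_i)\le r+1.\tag{3}$$

*Given the system, $r$ and $0\le t\le2^N$, computing $|\{M:F(M)>t\}|$ is hard for $PP^{PP}$.*

*Proof.* Assume $r\ge3$, put $Q=8^r$, and identify $1,\dots,2r$ with the literals of $x$. The *pattern* of $\xi$ is the set of literals $i$ with $\xi_i=1$. Using auxiliary input bits, build a circuit whose number of accepted inputs with a given pattern is:

- $Q^2$, if the pattern is one literal;
- $Q$, if it is a complementary pair;
- $f(x)$, if it is the set of literals true under $x$;
- zero otherwise.

Encode each gate $c=\mathrm{NAND}(a,b)$ by $a+b+2c=2+e$, with a new binary variable $e$, and set the output to one. This gives a linear system with the same counts. Put $t=rQ^2+t_0$. There are at least $2rQ^2$ solutions, so $t\le2^N$.

If $|M|<r$, all one-literal patterns satisfy (3), and $F(M)>t$. If $|M|\ge r$, only patterns disjoint from $M$ can satisfy (3). For $|M|>r$ this gives $F(M)\le(r-1)Q^2+rQ<t$.

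Suppose $|M|=r$. If the complement of $M$ contains a complementary pair, then $F(M)\ge rQ^2+Q>t$. Otherwise the complement is an assignment $x$, and $F(M)=rQ^2+f(x)$. Therefore

$$|\{M:F(M)>t\}|=\sum_{j\le r}\binom{2r}{j}-2^r+|\{x:f(x)>t_0\}|.\qquad\square$$

**Theorem 2.1.** *Polynomial time with oracles for $G$ and $\Gamma$ equals $P^{PP^{PP}}$. In particular, if $\Gamma$ can be computed exactly in polynomial time with a $\#P$ oracle, then the counting hierarchy collapses to $P^{PP}$.*

*Proof.* The number $n^n\Gamma(\beta)$ counts resamples satisfying a predicate in $P^{PP}$, which gives one inclusion. For the other, we reduce from Lemma 2.1. Set $n=20N$ and $s=11N$.

*One equation.* Replace each $\xi_i$ by four nonnegative integer unknowns subject to

$$2c_1+3c_2=13,\qquad 2c_3+3c_4=13,\qquad c_1+c_3=7.$$

The only solutions are $(5,1,2,3)$ and $(2,3,5,1)$. We identify $c_2$ with $1+2\xi_i$. In the resulting system on $4N$ unknowns, every solution has positive entries, with $\sum_jc_j=s$ and $\prod_jc_j!=1440^N$.

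Adjoin the equation $\sum_jc_j=s$. Multiply the equations by successive powers of a large integer, giving this equation the highest power. Add them and multiply by $2n$. We obtain positive multiples $a_1,\dots,a_{4N},\tau$ of $2n$, of polynomial length, such that for nonnegative integer $c$ with $\sum_jc_j\le n$:

- $a\cdot c=\tau$ if and only if $c$ solves the system;
- $a\cdot c<\tau$ if $\sum_jc_j<s$.

*Two data sets.* Both contain one zero and, for each $j$, a *group* of observations. Group $j$ contains $a_j$. If $j$ is the unknown $1+2\xi_i$ for some $i\le2r$, the group also contains a *marked* observation $a_j+1$.

All but one of the remaining observations are *fillers*, equal to $L=10n(\tau+\sum_ja_j)$. There are at least $0.7n$ of them. The last observation makes the total $\tau+r+1$ in the first data set and $\tau-1$ in the second. In both cases it is at most $-0.6nL$.

For a resample of the indices, let $u$ and $u'$ be the values of $G_{\mathbf z^*}(\bar z)$ in the two data sets. If the resample contains the last observation, then $u,u'\ge1/4$, because drawing that observation twice makes the sum negative.

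For any other resample, $u-u'$ is the probability that a second-level resample has no filler, has group counts solving the system, and has at most $r+1$ marked draws. Hence $u=u'$ unless the resample is *complete*, meaning that it contains the zero and a member of every group. Moreover, $u'$ is a polynomial with nonnegative coefficients in the multiplicities of the zero and of the groups.

*Complete resamples.* Call a complete resample *minimal* if all these multiplicities equal one. Up to order and the choice of fillers, it is determined by its set $M$ of marked observations. Each $M$ has the same positive, easily computed probability $p$. For a minimal resample,

$$u'=\beta_0,\qquad u=\beta_0+\kappa F(M),\qquad \kappa=\frac{n!}{n^n\,(n-s)!\,1440^N}.$$

The constant $\beta_0$ does not depend on $M$, and one call to $G$ computes it.

Now take a complete resample that is not minimal, with $w_0$ zeros and $W$ group members. Second-level resamples consisting of $s-1$ group members and zeros otherwise contribute

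$$n^{-n}\binom n{s-1}w_0^{\,n-s+1}W^{s-1}$$

to $u'$. Since $w_0\ge2$ or $W\ge4N+1$, this is at least twice its value for a minimal resample. By Stirling's formula,

$$\frac{u'-\beta_0}{\kappa}\ge\frac{1440^N(4N)^{s-1}}{(s-1)!\,(n-s+1)}\ge\frac{1440^N(4e/11)^{11N}}{e\,n\sqrt s}>2^N\ge t .$$

Put $\beta=\beta_0+\kappa t$. All nonminimal complete resamples have $u\ge u'>\beta$. Taking the one with a single extra zero also shows that $\beta<((4N+2)/n)^n<1/4$.

Only minimal resamples therefore distinguish the two data sets at level $\beta$. The two values of $\Gamma(\beta)$ differ by exactly $p\,|\{M:F(M)>t\}|$. $\square$

## 3 A normal approximation for every data set

We use three standard facts about semialgebraic sets of bounded complexity in a fixed dimension $q$ [Basu, Pollack and Roy, 2006].

- **(F1)** A set defined from such a set by a fixed first-order formula, with arbitrary real parameters, again has bounded complexity.
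- **(F2)** Such a set meets each line in at most $C$ intervals.
- **(F3)** Any $\ell$ such sets produce at most $(C\ell)^q$ membership patterns on $\mathbb R^q$.

Translation preserves complexity. We say that $A$ *splits* a set $Q$ if $Q$ meets both $A$ and its complement.

The plan is to retain a few observations that are large compared with the rest in every direction. The sum of the rest is close to a normal vector on the scale of one observation. The retained observations then make it unlikely that a displacement on this scale crosses the boundary of $A$.

### 3.1 Choosing the retained observations

Assume that $m\ge2$ and $(d+1)m\le n/2$.

**Lemma 3.1.** *In $O(n+m\sqrt n)$ operations one can find disjoint index sets $I_1,\dots,I_m$, each of size at most $d+1$, with the following property. For every $s$, each observation outside $I=\bigcup_sI_s$ is an affine combination of $\{z_i:i\in I_s\}$ with coefficients at most $C$ in absolute value.*

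*Proof.* Work with the vectors $(z_i,1)$, so that linear combinations are affine combinations. From any collection, repeatedly select the vector farthest from the span of those already selected. This takes linear time and gives at most $d+1$ vectors, which we call a *spanner*. Every vector of the collection has coordinates at most one in absolute value in the associated unnormalized Gram–Schmidt basis. By back substitution, its coefficients in the spanner are at most $2^d$ in absolute value.

Divide the data into $O(\sqrt n)$ batches of size $O(\sqrt n)$, and compute a spanner of each. For $s=1,\dots,m$, let $I_s$ be a spanner of the union of the batch spanners. Delete $I_s$, and recompute the spanners of the at most $d+1$ affected batches. Each round takes $O(\sqrt n)$ operations. Every observation present in round $s$ has coefficients at most $(d+1)4^d$ with respect to $I_s$. $\square$

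Let $h=|I|$, let $J$ be the complement of $I$, and define

$$\mu=\frac1{n-h}\sum_{i\in J}z_i,\qquad y_i=z_i-\mu,\qquad \Sigma=\sum_{i\in J}y_iy_i^{\mathsf T}.$$

Let $V$ be the span of $\{y_i:i\in J\}$. Choose among these vectors a basis of $V$ of largest volume. By Cramer's rule, each $y_i$ with $i\in J$ has coordinates at most one in absolute value in this basis. Give $V$ the Euclidean norm in which the basis vectors are orthogonal and have length $d^{-1/2}$, and let $\mathcal B_\lambda$ be its ball of radius $\lambda$. Lemma 3.1, applied to the basis vectors, gives

$$|y_i|\le1\quad(i\in J),\qquad \mathcal B_\lambda\subseteq\sum_{i\in I_s}[-C\lambda,C\lambda]\,y_i\quad(s=1,\dots,m).\tag{4}$$

### 3.2 The probability of lying near a boundary

The next lemma is the main step. It allows a different set to be tested in each direction.

**Lemma 3.2.** *Let $X=X_1+\dots+X_h$ be a sum of independent random vectors in a fixed dimension $q$. Suppose that $X_i$ takes each of the values $a_i$ and $a_i+v_i$ with probability at least $\gamma$. Define*

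$$\omega(v)=\sup_A\mathbb P\big(A\text{ splits }X+[0,1]v\big),$$

*where the supremum is over sets of complexity $D$. Then $\sum_{i=1}^h\omega(v_i)\le C\sqrt h/\gamma$, with $C$ depending only on $q$ and $D$.*

*Proof.* Indices with $v_i=0$ contribute nothing, and we omit them from the sums below. Put $X^{(i)}=X-X_i+a_i$. Conditioning on $X_i$ and translating, we find a set $A_i$ of complexity $D$ with

$$\mathbb P\big(A_i\text{ splits }X^{(i)}+[0,1]v_i\big)\ge\omega(v_i)/2.$$

Let $\nu_i(x)$ be the largest $j$ for which there are $t_0<\dots<t_j\le0$ such that the points $x+t_lv_i$ lie alternately inside and outside $A_i$, starting with either. By (F2), $\nu_i\le C$. The function $\nu_i$ is nondecreasing in the direction $v_i$. If $A_i$ splits $x+[0,1]v_i$, then $\nu_i(x+v_i)>\nu_i(x)$.

Hence, for some $j\le C$, the set $U_i=\{\nu_i\ge j\}$ satisfies

$$\mathbb P(X^{(i)}+v_i\in U_i)-\mathbb P(X^{(i)}\in U_i)\ge\omega(v_i)/C.\tag{5}$$

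By (F1), the sets $U_i$ have bounded complexity.

Realize $X_i$ using an independent Bernoulli variable $\delta_i$ of mean $2\gamma$ and a uniform sign $\sigma_i$. If $\delta_i=1$, set $X_i=a_i+v_i(1+\sigma_i)/2$. Otherwise, draw $X_i$ independently from its remaining mass. The left side of (5) then equals $\gamma^{-1}\mathbb E[\delta_i\sigma_i\mathbf 1\{X\in U_i\}]$. Summing over $i$ gives

$$\sum_i\omega(v_i)\le\frac C\gamma\,\mathbb E\sum_i\delta_i\sigma_i\mathbf 1\{X\in U_i\}\le\frac C\gamma\,\mathbb E\sup_{x\in\mathbb R^q}\sum_i\delta_i\sigma_i\mathbf 1\{x\in U_i\}.$$

By (F3), the family of index sets $\{i:x\in U_i\}$, for $x\in\mathbb R^q$, has bounded VC dimension. For a family of subsets of $\{1,\dots,h\}$ of VC dimension $\Delta$, the expected supremum of the Rademacher sums is $O(\sqrt{\Delta h})$ [Vershynin, 2018, Section 8.3]. Apply this bound conditionally on the $\delta_i$. $\square$

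We now pass from segments to balls. For use in Section 5, we allow $k$ generations of resampling, with $k$ fixed. For each $i\in I$, independently, let $N_i^0=1$ and let $N_i^j$ be Poisson with mean $N_i^{j-1}$ given the past. Put

$$X=\Big(\sum_{i\in I}N_i^1y_i,\ \dots,\ \sum_{i\in I}N_i^ky_i\Big)\in\mathbb R^{dk}.$$

**Lemma 3.3.** *If $A\subseteq\mathbb R^{dk}$ has complexity $D$, $Z$ is independent of $X$, and $\lambda\ge1$, then*

$$\mathbb P\big(A\text{ splits }X+Z+\mathcal B_\lambda^k\big)\le C\lambda/\sqrt m .$$

*Proof.* Conditioning on $Z$ and translating $A$, we may take $Z=0$. By (F1), Minkowski sums of $A$ or its complement with at most $k(d+1)$ segments have complexity at most some constant $D'$. Define $\omega$ using $D'$.

Let $v_{ij}$ have $y_i$ in position $j$ and zeros elsewhere. The sequence $(N_i^1,\dots,N_i^k)$ takes each value $(1,\dots,1,0,\dots,0)$, including the constant ones, with probability at least $e^{-k}$. Applying Lemma 3.2 once for each $j$ gives $\sum_{i,j}\omega(v_{ij})\le C\sqrt m$. Thus some $s$ satisfies

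$$\sum_{i\in I_s}\sum_{j\le k}\omega(v_{ij})\le C/\sqrt m .$$

List these vectors as $v_1,\dots,v_r$. By (4), $\mathcal B_\lambda^k\subseteq\sum_l[-L,L]v_l$ for an integer $L\le C\lambda$. Set $A_0=A$ and $A_l=A_{l-1}+[-L,L]v_l$.

If $X\notin A$ and $X+\mathcal B_\lambda^k$ meets $A$, then $X\in A_l\setminus A_{l-1}$ for some $l$. In that case $A_{l-1}$ splits $X+[-L,L]v_l$, and hence splits one of its $2L$ unit pieces. This has probability at most $2L\,\omega(v_l)$. Sum over $l$, and repeat the argument for the complement of $A$. $\square$

### 3.3 The approximation theorem

We need two coupling results.

- **(P)** The total variation distance between $\mathrm{Binomial}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [Barbour and Hall, 1984].
- **(Z)** Let $Y$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $2$. For every $\lambda>0$, it can be coupled with a centered normal vector $Y'$ of the same covariance so that $\mathbb P(|Y-Y'|>\lambda)\le Ce^{-\lambda/C}$. This is Theorem 1.1 of Zaitsev [1987] combined with Strassen's coupling theorem. The constant depends only on $d$.

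Define

$$\tilde S=n\mu+\sum_{i\in I}N_iy_i+Z,\tag{6}$$

where $N_i\sim\mathrm{Poisson}(1)$ and $Z\sim\mathcal N(0,\Sigma)$ are independent.

**Theorem 3.1.** *For all data $z_1,\dots,z_n\in\mathbb R^d$ and all $m\ge2$ with $(d+1)m\le n/2$, there is a coupling of $S$ and $\tilde S$ such that every set $A$ of complexity $D$ satisfies*

$$\mathbb P\big(\mathbf 1\{S\in A\}\ne\mathbf 1\{\tilde S\in A\}\big)\le C\Big(\frac{\log m}{\sqrt m}+\frac mn\Big).$$

*Proof.* The number $K$ of draws from $I$ is $\mathrm{Binomial}(n,h/n)$. Given $K$, these draws are uniform on $I$. The Poisson counts have the same conditional law given their total. By (P), we can make the multiplicities on $I$ equal to the $N_i$, except with probability $h/n$.

Condition on both sets of counts. The other draws contribute a sum $Y$ of $n-K$ independent uniform elements of $\{y_i:i\in J\}$. This sum is centered and has covariance $\rho\Sigma$, where $\rho=(n-K)/(n-h)$. By (4) and (Z), we can couple $Y$ with $Y'\sim\mathcal N(0,\rho\Sigma)$ so that $|Y-Y'|\le C\log m$, except with probability $1/m$.

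The total variation distance between $\mathcal N(0,\rho\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $C|\rho-1|$, and $\mathbb E|\rho-1|\le2\sqrt h/n$. We can therefore arrange that $Y'=Z$, except with probability $C\sqrt h/n$. The conditional law of $Z$ is always $\mathcal N(0,\Sigma)$, so $Z$ is independent of the $N_i$.

Thus $S-\tilde S\in\mathcal B_{C\log m}$, except with probability $1/m+Cm/n$. On this event, the two indicators can differ only if $A$ splits $\tilde S+\mathcal B_{C\log m}$. Apply Lemma 3.3 with $k=1$. $\square$

The order $m^{-1/2}$ cannot be improved. Take $2h$ observations equal to one and at least $2h$ equal to zero. Then $S$ has an atom of mass at least a constant times $h^{-1/2}$. Whichever $h$ observations are retained, $\Sigma>0$, so $\tilde S$ has no atoms.

## 4 A deterministic approximation algorithm for bootstrap

Theorem 3.1 reduces the number of summands to a polynomial in $1/\epsilon$. We now add these summands one at a time while keeping the support small. We count arithmetic operations, comparisons and square roots, and turn to bit complexity in Section 4.2.

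### 4.1 Adding and reducing lists

For random vectors in $\mathbb R^d$, let

$$\operatorname{dist}(X,Y)=\sup_A|\mathbb P(X\in A)-\mathbb P(Y\in A)|,$$

where $A$ ranges over sets of complexity $D$. If $W$ is independent of $X$ and $Y$, conditioning on $W$ and translating $A$ shows that

$$\operatorname{dist}(X+W,Y+W)\le\operatorname{dist}(X,Y).\tag{7}$$

We identify a finite list, with repetitions allowed, with the uniform distribution on its entries.

**Lemma 4.1.** *Given a list of $N$ points and $0<\delta\le1/2$, one can deterministically find, in $(N/\delta)^C$ operations, a list of $O(\delta^{-2}\log(1/\delta))$ of its points at distance at most $\delta$ from it.*

*Proof.* Matoušek [1995] and Chazelle and Matoušek [1996] prove this for every set system of bounded VC dimension whose intersections with a finite set can be listed in polynomial time.

Each of our points defines a hyperplane in the fixed-dimensional space of coefficients of polynomials of degree at most $D$. Enumerating the faces of this arrangement lists the at most $CN^C$ sign patterns. Taking Boolean combinations of $D$ of them lists all intersections with sets of complexity $D$. Their number is polynomial in $N$, which also bounds the VC dimension. $\square$

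> **Algorithm 1.** Given $z_1,\dots,z_n\in\mathbb R^d$ and $\epsilon$, compute a list $\mathcal L$. Let $C_0$ be a sufficiently large constant.
>
> **Step 1.** Set $m=\lceil C_0\epsilon^{-3}\rceil$. If $n<m^2$, take as summands the $n$ bootstrap draws. Otherwise, compute $I$, $\mu$ and a factorization $\Sigma=\sum_{l\le d}g_lg_l^{\mathsf T}$. Take as summands $n\mu$, the vectors $N_iy_i$ for $i\in I$, and the vectors $\zeta_lg_l$, where the $\zeta_l$ are independent standard normal variables.
>
> **Step 2.** Let $\ell$ be the number of summands, and set $\delta=\epsilon/(C_0\ell)$. Replace each Poisson or normal scalar by a list of $O(1/\delta)$ approximate quantiles whose distribution function is uniformly within $\delta$ of its own.
>
> **Step 3.** Start with $\mathcal L=(0)$. For each summand, form all sums of an entry of $\mathcal L$ and an entry of the summand's list. Reduce the result by Lemma 4.1 with error $\delta$, and call it $\mathcal L$.
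>
> **Step 4.** Reduce $\mathcal L$ once more, with error $\epsilon/4$, and return it.

For a statistic $g$, let $\hat G(\alpha)$ be the fraction of entries $x$ of $\mathcal L$ with $g(x)\le\alpha$. Let $\hat H$ be the corresponding quantile function.

**Theorem 4.1.** *Fix $d$ and $D$. On every data set, Algorithm 1 uses $O(n+\epsilon^{-C})$ operations and returns $O(\epsilon^{-2}\log(1/\epsilon))$ points. Simultaneously for all statistics $g$ of complexity $D$,*

$$\sup_\alpha|\hat G(\alpha)-G(\alpha)|\le\epsilon,\qquad H(\beta-\epsilon)\le\hat H(\beta)\le H(\beta+\epsilon)\quad(\epsilon<\beta\le1-\epsilon).$$

*Proof.* Step 1 makes no error if $n<m^2$. Otherwise, its error is at most $\epsilon/2$ by Theorem 3.1.

By (F2), replacing one scalar in Step 2 moves the corresponding summand by a distance of at most $C\delta$. By (7), these errors and the errors of Step 3 add. Their total is at most $C\ell\delta\le\epsilon/4$. Step 4 adds at most $\epsilon/4$. Hence $\operatorname{dist}(\mathcal L,S)\le\epsilon$. This gives the first inequality, and the second follows from it.

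Lemma 3.1 is used only when $m\le\sqrt n$, so Step 1 takes $O(n)$ operations. After Step 1, the number of summands and the lengths of all lists are polynomial in $1/\epsilon$. The remaining steps therefore take $\epsilon^{-C}$ operations. $\square$

In particular, each computed bootstrap-$t$ confidence limit lies between the exact limits at levels $\beta-\epsilon$ and $\beta+\epsilon$.

### 4.2 Bit complexity

Suppose the coordinates of the data are $b$-bit integers. The comparisons in Lemma 3.1 involve determinants of fixed order, which have $O(b)$ bits. The entries of $\mu$, $\Sigma$ and an $LDL^{\mathsf T}$ factorization of $\Sigma$ have $O(b+\log n)$ bits.

The $d$ square roots are needed only to relative accuracy $\delta$, since such a change of scale moves a normal distribution function by $O(\delta)$. The scalar quantiles need $O(\log(1/\delta))$ bits. All list entries can thus be written over a common denominator with $O(b+\log(n/\epsilon))$ bits. Lemma 4.1 accesses them only through signs of polynomials of bounded degree. The bit complexity is therefore $\tilde O((n+\epsilon^{-C})\,b)$.

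## 5 A deterministic approximation algorithm for the iterated bootstrap

### 5.1 Definitions and guarantee

Write $S(\mathbf x)$ for the sum of a data set $\mathbf x$, and $\mathbf x^*$ for a resample of it. Fix a set $A\subseteq\mathbb R^{3d}$ of complexity $D$, and define

$$U_1(\mathbf x;s)=\mathbb P\big((S(\mathbf x^*),S(\mathbf x),s)\in A\big).$$

Here $s$ stands for $n$ times a hypothesized population mean. For $j\ge2$, define

$$\Gamma_j(\mathbf x;\beta)=\mathbb P\big(U_{j-1}(\mathbf x^*;S(\mathbf x))\le\beta\big),\qquad U_j(\mathbf x;s)=\Gamma_j\big(\mathbf x;U_{j-1}(\mathbf x;s)\big).$$

The $k$-fold bootstrap calibrates a confidence interval by composing $\Gamma_2(\mathbf z;\cdot),\dots,\Gamma_k(\mathbf z;\cdot)$.

The choice $A=\{(x,x',s):x\le s\}$ gives the percentile method, and then $\Gamma_2$ is (2). For a studentized or other semialgebraic root $R$, the choice $A=\{R(x,x')\le R(x',s)\}$ gives the prepivoting of Beran [1987].

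To state the guarantee, allow an error $\epsilon$ in each probability of the recursion. Put $U_1^\pm=U_1\pm\epsilon$ and

$$\Gamma_j^\pm(\mathbf x;\beta)=\mathbb P\big(U_{j-1}^\mp(\mathbf x^*;S(\mathbf x))\le\beta\big)\pm\epsilon,\qquad U_j^\pm(\mathbf x;s)=\Gamma_j^\pm\big(\mathbf x;U_{j-1}^\pm(\mathbf x;s)\big).$$

**Theorem 5.1.** *Fix $d$, $D$ and $k\ge2$. For every data set, a deterministic algorithm computes, in $O(n)+2^{\epsilon^{-C}}$ operations, a step function $\hat\Gamma$ with*

$$\Gamma_k^-(\mathbf z;\beta)\le\hat\Gamma(\beta)\le\Gamma_k^+(\mathbf z;\beta)\qquad\text{for all }\beta.$$

*For the double bootstrap, this reads*

$$\Gamma_2(\mathbf z;\beta-\epsilon)-\epsilon\le\hat\Gamma(\beta)\le\Gamma_2(\mathbf z;\beta+\epsilon)+\epsilon .$$

### 5.2 Coupling a tree of resamples

Consider a rooted tree of depth $k$ with $M$ nodes. The root carries $\mathbf z$, and the children of a node carry independent resamples of its data set. Let $w^u$ be the vector of multiplicities at node $u$, and let $S^u$ be its sum.

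We define a reduced tree in analogy with (6). At the root, $N_i=1$ for $i\in I$ and $Z=0$. For a child $u'$ of $u$, let $N_i^{u'}$ be Poisson with mean $N_i^u$, and let $Z^{u'}-Z^u\sim\mathcal N(0,\Sigma)$, all independently. Put

$$\tilde S^u=n\mu+\sum_{i\in I}N_i^uy_i+Z^u .$$

**Lemma 5.1.** *If $n\ge C(hM)^2$, the two trees can be coupled so that, with probability at least $0.95$, $S^u-\tilde S^u\in\mathcal B_{CM^2}$ at every node.*

*Proof.* We use orthonormal coordinates on $V$, where $\Sigma$ is invertible and $\operatorname{tr}\Sigma\le n$. If $V=\{0\}$, only the coupling of the counts below is needed. Write $\|T\|_*=\|\Sigma^{-1/2}T\|_F$, and define

$$K_u=\sum_{i\in I}w_i^u,\qquad Y_u=\sum_{i\in J}w_i^uy_i,\qquad \Sigma_u=\sum_{i\in J}w_i^uy_iy_i^{\mathsf T}.$$

*Regular nodes.* For vectors $f_i$ in a Euclidean space, $\sum_iw_i^uf_i$ is a martingale along each branch. Each increment has second moment at most $\sum_i|f_i|^2$. Also, $\sum_{i\in J}|\Sigma^{-1/2}y_i|^2\le d$. Together with (4), this gives

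$$\mathbb EK_u=h,\qquad \mathbb E|\Sigma^{-1/2}Y_u|^2\le kd,\qquad \mathbb E\|\Sigma_u-\Sigma\|_*^2\le kd .$$

Call $u$ *regular* if $K_u\le\Lambda h$, $|\Sigma^{-1/2}Y_u|\le\Lambda$ and $\|\Sigma_u-\Sigma\|_*\le\Lambda$. With $\Lambda=CM$, Markov's inequality shows that all nodes are regular with probability at least $0.99$. We may assume $n\ge4(\Lambda h)^2$.

*One step.* Construct the trees one node at a time. Let $u'$ be a child of a regular node $u$ at which the counts on $I$ agree. By (P), the counts at $u'$ can be made to agree, except with probability $\Lambda h/n\le1/(100M)$.

Condition on these counts, and suppose $K_{u'}\le\Lambda h$. Then $\rho=(n-K_{u'})/(n-K_u)$ satisfies $|\rho-1|\le n^{-1/2}$. The vector $Y_{u'}$ is a sum of independent vectors of norm at most one. Its mean is $\rho Y_u$ and its covariance is

$$\Sigma'=\rho\Big(\Sigma_u-\frac{Y_uY_u^{\mathsf T}}{n-K_u}\Big).$$

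Since $|Y_u|\le\Lambda\sqrt n$ and $\|\Sigma\|_*\le\sqrt n$, we have

$$|\rho Y_u-Y_u|\le\Lambda,\qquad \|\Sigma'-\Sigma\|_*\le1+2\Lambda+4\Lambda^2/\sqrt n\le C\Lambda .$$

Let $E=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and let $\zeta$ be a standard normal vector. Then $\Sigma^{1/2}E^{1/2}\zeta$ and $\Sigma^{1/2}\zeta$ have covariances $\Sigma'$ and $\Sigma$. Their mean squared distance is

$$\operatorname{tr}\big(\Sigma(E^{1/2}-\mathrm{Id})^2\big)\le\operatorname{tr}\big(\Sigma(E-\mathrm{Id})^2\big)=\|\Sigma'-\Sigma\|_*^2\le C\Lambda^2 .$$

Combining this with (Z) and Markov's inequality, we can choose $Z^{u'}-Z^u$ with conditional law $\mathcal N(0,\Sigma)$ so that

$$\big|(Y_{u'}-Y_u)-(Z^{u'}-Z^u)\big|\le C\Lambda M,$$

except with probability $1/(100M)$.

*Conclusion.* If any condition fails, continue the two trees independently. Each tree has the correct transition law at every step, and hence the correct joint law. A union bound over the nodes, followed by summing the errors along each branch, completes the proof. $\square$

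### 5.3 Proof of Theorem 5.1

*Nested simulation.* Take the complete $B$-ary tree of depth $k$, with $B=\lceil C\epsilon^{-2}\log(1/\epsilon)\rceil$. It has $M\le\epsilon^{-C}$ nodes. Evaluate the recursion of Section 5.1 on this tree, replacing each probability at a node by the corresponding fraction of its children. Call the result at the root $W(\beta)$.

The function $W$ depends on the tree only through the indicators

$$\mathbf 1\{(S^{u''},S^{u'},S^u)\in A\},\tag{8}$$

where $u''$ is a child of $u'$ and $u'$ is a child of $u$. There are at most $M$ of them.

Given a node and its parent, the children of the node are independent and identically distributed. The empirical distribution function of $B$ such variables differs from the true one by more than $\epsilon$ with probability at most $2e^{-2B\epsilon^2}$ [Massart, 1990]. Apply this at every internal node to the indicator in (8), and to the values $U_j^+$ and $U_j^-$ of its children for $j<k$. By the choice of $B$, all these bounds hold with probability at least $0.95$.

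On that event, induction on $j$ shows that each simulated $U_j$ lies between $U_j^-$ and $U_j^+$, and each simulated $\Gamma_j$ between $\Gamma_j^-$ and $\Gamma_j^+$. Indeed, the fraction of children whose simulated $U_{j-1}$ is at most $\beta$ is at most the fraction with $U_{j-1}^-\le\beta$. That fraction is at most $\Gamma_j^+(\beta)$. The lower bound is symmetric, and the bounds on $U_j$ follow by monotonicity. Thus

$$\mathbb P\big(\Gamma_k^-(\mathbf z;\beta)\le W(\beta)\le\Gamma_k^+(\mathbf z;\beta)\text{ for all }\beta\big)\ge0.95.\tag{9}$$

*Removing the dependence on $n$.* Set $m=\lceil CM^6\rceil$. If $n\le C(mM)^2$, compute $\Gamma_k$ exactly by recursion over pairs of multiplicity vectors. There are at most $4^n$ such vectors, so this takes $2^{\epsilon^{-C}}$ operations. The exact value lies between $\Gamma_k^-$ and $\Gamma_k^+$ by the same induction.

Otherwise, compute $I$, $\mu$ and $\Sigma$ in $O(n)$ operations, and use the coupling of Lemma 5.1. Each indicator in (8) involves a single branch, to which Lemma 3.3 applies with $\lambda=CM^2$. The probability that any indicator differs between the two trees is at most

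$$0.05+CM^3/\sqrt m\le0.1 .$$

Hence the event in (9) has probability at least $0.85$ in the reduced tree.

*Enumeration.* The reduced tree is determined by at most $hM$ counts and $dM$ independent standard normal scalars. As one scalar varies, with everything else fixed, the vector of indicators (8) changes at most $CM$ times, by (F2). Replacing every scalar by a list of $CM^2$ approximate quantiles therefore changes the probability in (9) by at most $0.05$.

The counts have expected total at most $hM$. Discarding the outcomes in which their total exceeds $20hM$ loses probability at most $0.05$. At most

$$(20hM+1)^{hM}(CM^2)^{dM}\le2^{\epsilon^{-C}}$$

outcomes remain. Compute $W$ for each of them, together with its probability to relative error $0.01$. The outcomes satisfying the event in (9) carry more than half of the computed weight.

Let $\hat\Gamma(\beta)$ be the weighted median of the values $W(\beta)$. It lies between $\Gamma_k^-(\mathbf z;\beta)$ and $\Gamma_k^+(\mathbf z;\beta)$. Since $W$ changes only at multiples of $1/B$, only $O(B)$ medians are needed. $\square$

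## 6 Extensions

**Logarithms and exponentials.** Section 3 uses only closure under first-order definitions, a uniform bound on the number of intervals in a line section, and finite VC dimension. These properties hold for definable families in any o-minimal expansion of the real field [van den Dries, 1998]. Theorem 3.1 therefore holds for each such family, with $C$ depending on the family. This includes statistics given by a fixed formula involving $\exp$ and $\log$.

**The wild bootstrap.** Let $S=\sum_i\sigma_iz_i$ with independent uniform signs. Take $\mu=0$, so that $y_i=z_i$; then (4) still holds. Lemma 3.2 applies to the retained terms with $v_i=2z_i$, and (Z) applies directly to the others. Theorems 3.1 and 4.1 follow, with signs in place of the Poisson weights.

**Two-sample permutation tests.** To sum a uniform subset of size $n_1$, consider $\sum_i\xi_i(z_i,1)$ with independent $\xi_i\sim\mathrm{Bernoulli}(n_1/n)$. The last coordinate equals $n_1$ with probability at least $1/(n+1)$, and conditioning on this event gives the required law. Run Step 3 of Algorithm 1 with complexity $D+2$ and total error $\epsilon/(4n+4)$, and keep the entries whose last coordinate is $n_1$. This gives the error guarantee of Theorem 4.1 in $(n/\epsilon)^C$ operations.

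## 7 Conclusion

For a fixed semialgebraic statistic of finitely many means, the bootstrap can be approximated deterministically on every data set, at a cost that is linear in the sample size plus a term depending only on the accuracy. The same is true at every fixed depth of iteration, although the exact double bootstrap already reaches the second level of the counting hierarchy.

Three questions remain open. Our scheme for the iterated bootstrap is exponential in a power of $1/\epsilon$, and we do not know a fully polynomial one, even at depth two. We do not know whether the exponent in Theorem 4.1 can be made independent of the statistic. Finally, Theorem 2.1 suggests that depth $k$ captures level $k$ of the counting hierarchy, but we have proved this only for $k=2$.
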